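\documentclass{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\hc}{\hat c}

\title{Asymptotically Optimal Approximation of EFX\\ with Pareto Optimality for Bivalued Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how close to EFX a Pareto optimal (PO) allocation of indivisible chores can be when costs are additive and every item costs each agent either $1$ or $k$.
Lin, Wu and Zhou (2025) obtain the ratio $2-1/k$, which tends to $2$ as $k$ grows, and He and Tao (2026) show that exact EFX can be incompatible with PO when $k>3$.
We show that the optimal ratio is $1+\Theta(1/k)$.
For any number of agents and items, a $(1+C/k)$-EFX and fractionally Pareto optimal allocation exists and can be computed in polynomial time, where $C$ is a large absolute constant.
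For $k\ge4$, the instance of He and Tao rules out every ratio below $1+1/(2k)$.
\end{abstract}

\section{Introduction}

In the fair allocation of chores, a set $M$ of $m$ indivisible tasks is divided among a set $N$ of $n$ agents who disagree about how costly the tasks are.
Envy cannot always be avoided, so one asks that it disappear when the envious agent drops one of her items.
The allocation is EF1 if some item suffices, and EFX if every item does.
One also wants the allocation to be Pareto optimal (PO), or even fractionally Pareto optimal (fPO).

For additive costs, EF1 is compatible with PO~\cite{Mahara}, and $2$-EFX allocations exist~\cite{GM}, but exact EFX allocations need not exist~\cite{HT}.
Much work has therefore concentrated on $\{1,k\}$-instances, where each agent finds each item either easy (cost $1$) or hard (cost $k>1$).
For these instances, Garg, Murhekar and Qin~\cite{GMQ25} establish the existence of $3$-EFX and PO allocations.
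Lin, Wu and Zhou~\cite{LWZ} lower the ratio to $2-1/k$, and achieve exact EFX for $k=2$.
He and Tao~\cite{HT} show that some loss is unavoidable for PO allocations when $k>3$.

These results leave the size of the loss open.
To our knowledge, $2-1/k$ is the best ratio in the literature for general $n$ and $k$, even without PO.
It allows an agent to carry almost twice the load of another when hard items are much harder than easy ones.

\subsection{Our Results and Techniques}

We show that the loss vanishes as $k$ grows, and we determine its order.

\medskip\noindent
{\bf Result 1} (Theorem~\ref{thm:main}){\bf.}
{\em There is an absolute constant $C$ such that every $\{1,k\}$-instance admits a $(1+C/k)$-EFX and fPO allocation, which can be computed in polynomial time.}
\medskip

The constant does not depend on $n$, $m$ or $k$.
Both $C$ and the degree of the polynomial are large, and we improve on $2-1/k$ only for large $k$.
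The rate is best possible, as a short calculation on the instance of He and Tao shows.

\medskip\noindent
{\bf Result 2} (Theorem~\ref{thm:lower}){\bf.}
{\em For every $k\ge4$, some $\{1,k\}$-instance has no $\beta$-EFX and PO allocation with $\beta<1+1/(2k)$. Hence the optimal ratio is $1+\Theta(1/k)$ as $k\to\infty$.}
\medskip

Like the EF1 and PO algorithms of~\cite{EPS,GMQ22,WZZ}, we use market equilibria with payments in $\{1,k\}$, obtained by raising the payments of the items of some agents.
We also use the chore swap of~\cite{GMQ25,LWZ,GM}, in which an envious agent trades her high payment item for the bundle she envies.
The error left by a swap is the number of low payment items that the agent brings along.
This number can be close to $k$, which explains the ratio $2$.

Our proof adds two ideas.
First, we raise agents even when EF1 does not call for it.
Roughly, we choose the unraised agents to span a largest all-hard rectangle in the cost matrix.
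Every large group of unraised agents then finds almost all low payment items easy, so these items can be balanced by matchings.

Second, we handle the case in which only a few bundles are short of a high payment item, too few for their owners to absorb the low payment items.
We create more such bundles by giving an extra high payment item to agents who hold no low payment item.
If too few agents can be cleared of their low payment items, then many agents have an easy item that almost everybody else finds hard.
We use these items to make the short bundles look expensive.

\subsection{Other Related Work}

\paragraph{Exact EFX for Chores.}
EFX and PO allocations exist for binary costs~\cite{TWYZ} and for three bivalued agents~\cite{GMQ23}.
Without PO, EFX allocations exist when $m\le2n$~\cite{KMS} and for four bivalued agents~\cite{HT}.
For any number of bivalued agents, they exist if $n-1$ items may be left unallocated~\cite{ZW}.

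\paragraph{Approximate EFX for Additive Chores.}
Qin et al.~\cite{Qin} compute $(3+\varepsilon)$-EFX allocations in polynomial time, and give an instance in which no ratio below $11/10$ is achievable.

\section{Preliminary}

Each agent $i$ has an additive cost function with $c_i(e)\in\{1,k\}$.
Item $e$ is \emph{easy} for $i$ if $c_i(e)=1$ and \emph{hard} otherwise.
For $A\subseteq N$, let $S(A)$ be the set of items that are easy for some agent of $A$.
The \emph{trimmed cost} of a bundle is $\hc_i(X)=\max_{e\in X}c_i(X-e)$, with $\hc_i(\emptyset)=0$.
We assume $n\ge2$.

\begin{definition}[$\beta$-EFX]
An allocation $(X_1,\dots,X_n)$ of $M$ is $\beta$-EFX if $\hc_i(X_i)\le\beta\cdot c_i(X_j)$ for all $i,j\in N$. It is EFX if this holds with $\beta=1$.
\end{definition}

\begin{definition}[PO and fPO]
An allocation is PO if no allocation lowers the cost of one agent without increasing the cost of another. It is fPO if no fractional allocation does so.
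\end{definition}

\paragraph{Fisher Market.}
Let $W\subseteq N$ be nonempty. We call the agents of $U=N\setminus W$ \emph{raised}.
The items of $L=S(W)$ are \emph{low} and have payment $1$.
The items of $H=H(W)=M\setminus S(W)$ are \emph{high} and have payment $k$.
An allocation is \emph{$W$-feasible} if every low item is held by an agent of $W$ who finds it easy, and raised agents hold only high items that they find easy.

High items are hard for all of $W$, so they are interchangeable within $W$.
For an agent of $W$, the cost of a bundle is its payment plus $k-1$ for each low item in it that she finds hard.

\begin{lemma}\label{lem:fpo}
Every $W$-feasible allocation is fPO.
\end{lemma}
\begin{proof}
Give weight $1$ to the agents of $W$ and weight $k$ to those of $U$.
Each item goes to an agent with the least weighted cost for it.
Thus the allocation minimizes the weighted total cost over all fractional allocations.
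\end{proof}

\paragraph{Matchings.}
To \emph{assign} an item means to give it to an agent who finds it easy.
We use Hall's theorem in two forms, for a set $G$ of agents, a set $Y$ of items and an integer $t$.
\begin{itemize}
\item Every agent of $G$ can be assigned $t$ items of $Y$ if and only if $|S(A)\cap Y|\ge t|A|$ for all $A\subseteq G$.
\item All of $Y$ can be assigned to $G$, with at most $t$ items each, if and only if for all $A\subseteq G$ at most $t|A|$ items of $Y$ are hard for all of $G\setminus A$.
\end{itemize}
We also use the Mendelsohn--Dulmage theorem~\cite{MD}: if one matching of a bipartite graph covers a set of left vertices and another covers a set of right vertices, then a single matching covers both sets.

An assignment of $Y$ to $G$ with loads $s_i$ is \emph{balanced} if it minimizes $\sum_i s_i^2$.
Write $i\to j$ if some item assigned to $j$ is easy for $i$.
Let $\bar s_i$ be the largest load of an agent reachable from $i$, including $i$ herself.
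The following facts are standard~\cite{HLLT}.

\begin{lemma}\label{lem:bal}
In a balanced assignment, $s_i\le\bar s_i\le s_i+1$, and $i\to j$ implies $\bar s_j\le\bar s_i$. No assignment has a smaller maximum load.
\end{lemma}
\begin{proof}
If $\bar s_i\ge s_i+2$, shifting items back along a path lowers $\sum_i s_i^2$. Monotonicity is immediate.
Let $\mu\ge1$ be the maximum load and $A=\{i:\bar s_i=\mu\}$.
The agents of $A$ hold more than $(\mu-1)|A|$ items, and these are hard for all of $G\setminus A$.
\end{proof}

\section{$(1+O(1/k))$-EFX and fPO Allocations for $\{1,k\}$-Instances}\label{sec:main}

Throughout, $O(\cdot)$ hides only absolute constants.
Until Section~\ref{sec:time} we assume $k\ge k_0$ for a sufficiently large absolute constant $k_0$.
We call an allocation \emph{good} if it is $(1+O(1/k))$-EFX and $W$-feasible for some $W$.

\paragraph{High Level Idea.}
When bundles cost about $qk$, we can afford an additive error of $O(q)$.
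Towards bundles that cost less than $k$, we allow no error.
We first give two reallocation procedures for agents with few low items.
We then choose $W$ and treat three cases: many raised agents, few low items, and many low items.
The last case occupies Section~\ref{sec:dense}.

\begin{definition}[$\gamma$-fair]
An allocation among some agents of $W$ is $\gamma$-fair if, for any two of them, $\hc_i(X_i)\le c_i(X_j)+\gamma$, and $\hc_i(X_i)\le c_i(X_j)$ whenever $c_i(X_j)<k$.
\end{definition}

\subsection{The Reallocation Algorithms}

An agent of $W$ is \emph{waiting at level $q$} if her bundle consists of exactly $q$ high items and she has a possibly empty set of \emph{pending} low items.
Pending items are easy for her and are not yet part of any bundle.
Both procedures below preserve $W$-feasibility.

\begin{lemma}\label{lem:swap}
Let $q\ge2$, $\gamma\ge1$ and $G\subseteq W$, and let every bundle in $G$ have payment at least $(q-1)k$.
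Suppose that each $i\in G$ either is waiting at level $q$ with at most $\gamma$ pending items, or satisfies $\hc_i(X_i)\le c_i(X_j)+\gamma$ for all $j\in G$.
Then the pending items can be placed so that the allocation among $G$ is $2\gamma$-fair.
Bundles are only permuted and enlarged, and an agent whose bundle changes ends with cost at most $qk+\gamma$.
\end{lemma}
\begin{proof}
Process each waiting agent $i$ once, and let $X_j$ be her cheapest bundle in $G$.
If $c_i(X_j)\ge qk-1$, she adds her pending items to her own bundle.
Otherwise $j$ is not waiting, and all low items of $X_j$ are easy for $i$, because $X_j$ has payment at least $(q-1)k$.
In this case $i$ takes $X_j$ and adds her pending items to it, while $j$ takes the $q$ high items of $i$.

In both cases the cost of $i$ exceeds her cost for any bundle by at most $\gamma+1$.
A displaced agent has trimmed cost $(q-1)k$ and is EFX.
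Since bundles only grow, later steps preserve these guarantees.
\end{proof}

At level $1$ some bundles may be cheap, so we place the pending items one at a time.

\begin{lemma}\label{lem:round}
Let $1\le t\le y\le k+1$ be integers. Suppose that each agent of $W$
\begin{enumerate}
\item holds a \emph{light} bundle of $y$ or $y+1$ easy low items, $t$ of which are declared removable; or
\item is waiting at level $1$ with at most $t$ pending items; or
\item holds just two high items, and finds some non-removable item of every light bundle hard.
\end{enumerate}
Then the pending items can be placed so that the allocation among $W$ is $t$-fair, no bundle is empty, and all trimmed costs are at most $k+t$.
\end{lemma}
\begin{proof}
Make the removable items pending, and run rounds $r=t,t-1,\dots,1$.
At the start of round $r$, every holder of a light bundle has exactly $r$ pending items, and nobody has more.
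First, every holder adds one pending item to her bundle.
Then each other agent $i$ with $r$ pending items acts in turn.
\begin{itemize}
\item If every light bundle costs her at least $k$, she adds all her pending items to her own bundle.
\item Otherwise she takes her cheapest light bundle, all of whose items are easy for her, and adds one pending item. The former holder takes the high item of $i$ and keeps her own $r-1$ pending items.
\end{itemize}
This restores the condition on pending items for the next round.

Each step preserves the invariant that a holder's cost exceeds her cost for any light bundle by at most $1$.
So holders end up EFX towards light bundles, with trimmed cost at most $k+t$.
All other bundles cost at least $k$.
Any other agent either holds a single item, or has trimmed cost at most $k+t$ and finds that every bundle costs at least $k$.
\end{proof}

An \emph{even split} of $H$ is a partition into $n$ shares whose sizes differ by at most one, such that each raised agent finds her share easy and has at least as many items as any agent of $W$.

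\begin{lemma}\label{lem:even}
Suppose that $|H|\ge n$, that $H$ has an even split, and that $L$ can be assigned to $W$ with $O(|H|/n)$ items each. Then there is a good allocation.
\end{lemma}
\begin{proof}
Let $q=\lfloor|H|/n\rfloor+1\ge2$, so that shares have size $q-1$ or $q$.
Agents of $W$ with $q$ high items wait, and the others take their low items.
Apply Lemma~\ref{lem:swap} to $W$ with $\gamma=O(q)$.
If anybody waits, then all raised agents have $q$ items, and costs in $W$ are at most $qk+\gamma$.
Otherwise costs in $W$ are at most $(q-1)k+\gamma$.
So agents of $W$ have error $O(q)$ towards bundles of cost at least $(q-1)k$.
Raised agents have trimmed cost at most $q-1$ and are EFX.
\end{proof}

\begin{lemma}\label{lem:few}
If $m=O(n)$, then there is a good allocation.
\end{lemma}
\begin{proof}
Take a balanced assignment of $S(N)$ to $N$, and start with $W=N$.
Let $z+1$ be the maximum load in $W$, and let $A=\{i\in W:\bar s_i=z+1\}$.
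While $z\ge1$, and either $z>m/n$ or $|H(W)|+|A|<n$, remove $A$ from $W$ and update $z$ and $A$.

By Lemma~\ref{lem:bal}, the items assigned to removed agents are high.
After a removal with parameter $z$, every raised agent has load at least $z\ge1$.
Hence $W$ never becomes empty: not all agents can have load above $m/n$, and $|H(W)|+|W|\ge n$ always holds.
At the end, all loads in $W$ are at most $m/n+1=O(1)$.

Suppose that $|H|\ge n$. By Lemma~\ref{lem:even}, we only need an even split, which is trivial if nobody is raised.
Otherwise consider the last removal.
If it had $z>m/n$, then every raised agent has enough assigned items for her share.
If not, let $a$ agents of $A$ have load $z+1$.
Then $|H|<n-|A|+z|A|+a\le zn+a$.
So shares have size at most $z+1$, and fewer than $a$ have size $z+1$. We give those to raised agents of load $z+1$.

Suppose that $|H|<n$. Give each raised agent one of her items.
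The $n-|H|$ agents of $W$ with the largest loads take their low items; let $t$ be the least of these loads.
The other agents of $W$ wait at level $1$.
If $t=0$, the process stopped with $z\le0$, so everybody has at most one item.
Otherwise the stopping rule ensures that the light bundles have $t$ or $t+1$ items, and Lemma~\ref{lem:round} applies with $y=t$.
\end{proof}

\subsection{Properties of the Chosen Equilibrium}

Let $T=\lceil10^4(n+m/k)\rceil$. From now on, $W$ is a nonempty set of agents maximizing
\[
\Phi(W)=\bigl(|H(W)|+T\bigr)\cdot|W|\cdot\bigl(n+|W|\bigr).
\]
We write
\[
w=|W|,\qquad x=\frac wn,\qquad Q=\frac{|H|+T}{n},\qquad \rho=Q\Bigl(1+\frac x2\Bigr),\qquad \tau=\Bigl\lceil\frac{4Q}{x}\Bigr\rceil\ge4\cdot10^4 .
\]
For $V\subseteq W$, let $Z(V)=L\setminus S(V)$ be the set of low items that are hard for all of $V$.
Let $\pi(A)=|Z(W\setminus A)|$ count the low items that must go to agents of $A$.

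\begin{lemma}\label{lem:W}
The following properties hold.
\begin{enumerate}
\item For every $A\subseteq U$, we have $|S(A)\cap H|\ge\rho|A|$.
\item For every nonempty $V\subseteq W$, we have $|Z(V)|\le\tau w\,(w-|V|)/(2|V|)$.
\item For every $A\subseteq W$ with $|A|\le w/2$, we have $\pi(A)\le\tau|A|$.
\item For every integer $c\ge1$, any set of at most $c\tau w$ low items can be assigned to $W$ with at most $2c\tau$ items each.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f(v)=v(n+v)$.
From $\Phi(W\cup A)\le\Phi(W)$ we get
\[
|S(A)\cap H|\ge Qn\bigl(1-f(w)/f(w+|A|)\bigr).
\]
The right side is concave in $|A|$, and it equals $\rho|A|$ at $|A|=0$ and at $|A|=n-w$. This proves (1).

For $v=|V|$, the inequality $\Phi(V)\le\Phi(W)$ gives
\[
|Z(V)|\le Qn\,\frac{(w-v)(n+w+v)}{v(n+v)}\le\frac{2Qn(w-v)}{v}.
\]
This proves (2), and (3) is the case $V=W\setminus A$.
Property (4) follows from Hall's theorem, using (3) when $|A|\le w/2$.
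\end{proof}

\subsection{Instances with Many Raised Agents}

\begin{lemma}\label{lem:small}
If $w\le n/2$, then there is a good allocation.
\end{lemma}
\begin{proof}
Since $\Phi(W)\ge\Phi(N)$, we have $T/n\le Qx(1+x)/2\le3xQ/4$.
Hence $m/n\ge|H|/n\ge5Q/8$ and $xQ\ge10^4(1+m/(kn))$, and these give $xk\ge6250$.
Put $\omega=\lfloor\min\{Q,k\}\rfloor$.
Then $x\omega\ge6000$, and $\tau\le5Q/x$ gives $\tau/\omega\le Q/1200$.
We assign the low items in two layers.

\emph{First layer.}
For an integer $y$, let $V_y\subseteq W$ maximize $y|V|-|S(V)|$.
Then $|S(V_y)|\le y|V_y|$.
By Hall's theorem, every agent of $W\setminus V_y$ can be assigned $y$ items of $Z(V_y)$.
Take the largest $y\ge5$ with $|V_y|<w/2$, and assign these items to $B=W\setminus V_y$.
Note that $y/k\le2m/(kw)\le2Q/10^4$.

Lemma~\ref{lem:W}(2), applied to $V_{y+1}$, gives $|L|\le(y+1+\tau)w$.
Applied to $V_y$, together with $y|B|\le|Z(V_y)|$, it gives $y|V_y|\le\tau w/2$.
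So at most $3\tau w$ low items remain.
If no such $y$ exists, let $B=\emptyset$; then $|L|\le(5+\tau)w\le3\tau w$.

\emph{Second layer.}
Take a balanced assignment of the remaining low items to $W$. Its loads $s_i$ are at most $6\tau$.
Let $a_i=\lfloor\bar s_i/\omega\rfloor$.
Let $d_i=a_i+\lceil y/k\rceil$ for $i\in B$, and $d_i=a_i$ otherwise. Then $d_i\le Q/100$.
Let $\Gamma=\{i\in W:d_i=0\}$ and $\Delta=W\setminus\Gamma$.

\emph{High items.}
Fix an integer $q$ and $\delta\in\{1,2\}$.
Each $i\in\Delta$ gets $q-\delta-d_i$ high items, and each agent of $\Gamma$ gets $q-1$ or $q$.
Each raised agent gets $q$ or $q+1$, where $q+1$ is used only if all of $\Gamma$ get $q$.
As $|\Delta|\le|U|$, the possible totals for a given $q$ are all integers from
\[
qn-w-|\Delta|-\textstyle\sum_i d_i\qquad\text{to}\qquad qn+|U|-|\Delta|-\sum_i d_i .
\]
These intervals cover all integers, so some choice has total $|H|$.
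For this choice, $q\ge|H|/n-1\ge Q/2$ and $q+1\le|H|/n+3+xQ/100\le\rho$.
Thus every bundle has at least $Q/3$ high items, and the raised agents can be given easy items by Lemma~\ref{lem:W}(1).

The agents of $\Gamma$ have fewer than $\omega$ low items each.
Those with $q$ high items wait, and we apply Lemma~\ref{lem:swap} to $\Gamma$ with $\gamma=\omega$.

\emph{Fairness.}
The bundle of any $j\in\Delta$ has at least $q$ items that are hard for all of $\Gamma$.
Indeed, if $a_j\ge1$, its second layer has at least $a_j\omega-1\ge a_j+2$ items, which are hard for $\Gamma$ by Lemma~\ref{lem:bal}.
If $j\in B$, its first layer has $y\ge\lceil y/k\rceil+2$ such items.
It follows that the raised agents are EFX, and that the agents of $\Gamma$ have error at most $2\omega$.

An agent $i\in\Delta$ has cost at most $(q-1)k+\omega$, so her error towards $\Gamma\cup U$ is at most $\omega$.
Her cost for the bundle of $j\in\Delta$ is $(q-\delta)k$ plus two terms.
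\begin{itemize}
\item The first term is $0$ if $j\notin B$. If $j\in B$, it is her cost for the first layer minus $k\lceil y/k\rceil$. This is at least $y-k\lceil y/k\rceil$, and at least $0$ if $i\notin B$. So the term is smallest for $j=i$.
\item The second term is her cost for the second layer minus $ka_j$. For $j=i$ it is at most $\omega-a_i(k-\omega)$. If $i\to j$, then $a_j\le a_i$ and it is at least $-1-a_j(k-\omega)$. Otherwise it equals $k(s_j-a_j)\ge0$.
\end{itemize}
Hence her error is at most $\omega+1$. All errors are $O(Q)$, towards bundles of cost at least $Qk/3$.
\end{proof}

\subsection{Instances with Few Low Items}

From now on $w>n/2$. Define
\[
\sigma=|L|/w,\qquad \kappa=10^5,\qquad \eta=8\kappa\tau .
\]
Since $m=|H|+|L|$, we have
\begin{equation}\label{eq:tau}
\tau=O\bigl(1+|H|/n+\sigma/k\bigr),\qquad \rho\ge|H|/n+5000\,(1+\sigma/k).
\end{equation}

\begin{lemma}\label{lem:sparse}
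If $w>n/2$ and $\sigma<1000\eta$, then there is a good allocation.
\end{lemma}
\begin{proof}
Here $\sigma=O(\tau)$, so \eqref{eq:tau} and $k\ge k_0$ give $\tau=O(1+|H|/n)$.
If $|H|<n$, then $m=O(n)$ and Lemma~\ref{lem:few} applies.
Otherwise Lemma~\ref{lem:even} applies, by parts (1) and (4) of Lemma~\ref{lem:W}.
\end{proof}

\section{Allocations for Instances with Many Low Items}\label{sec:dense}

In this section $w>n/2$ and $\sigma\ge1000\eta$.

\subsection{Narrow Sets and Agent Groups}

\begin{definition}[Narrow Sets]
A set $V\subseteq W$ is \emph{narrow} if $|Z(V)|>\kappa\tau w$, and \emph{almost narrow} if $|Z(V)|+\tau|V|>\kappa\tau w$.
\end{definition}

Subsets of narrow sets are narrow, and so is every $V$ with $|S(V)|\le0.9|L|$.
By Lemma~\ref{lem:W}(2), an almost narrow set has at most $w/\kappa$ agents.

A \emph{class sequence} $V_1,\dots,V_K$ in $G\subseteq W$ is built by letting $V_c$ be a largest almost narrow subset of $G\setminus(V_1\cup\dots\cup V_{c-1})$.
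Classes may be empty.
The \emph{width} of the sequence is $s=|V_K|$, and its \emph{remainder} is $G'=G\setminus\bigcup_c V_c$.
By maximality:
\begin{itemize}
\item[(C1)] Every class has at least $s$ agents, and every almost narrow subset of $G'$ has at most $s$ agents.
\item[(C2)] For all $A\subseteq G'$ and all $c$, we have $|S(A)\cap Z(V_c)|\ge\tau|A|$.
\end{itemize}

We first set aside the agents with few easy items.
Let $\Lambda\subseteq W$ maximize $60\sigma|\Lambda|-|S(\Lambda)|$ subject to $|\Lambda|\le w/150$.

\begin{lemma}\label{lem:Lambda}
We have $|\Lambda|\le w/\kappa$ and $|Z(\Lambda)|\ge0.6|L|$, and $S(\Lambda)$ can be assigned to $\Lambda$ with at most $\lceil60\sigma\rceil$ items each.
For $A\subseteq W\setminus\Lambda$, the set $S(A)\cap Z(\Lambda)$ has at least $\tau|A|$ items, and at least $60\sigma|A|$ items if $|A|\le w/200$.
\end{lemma}
\begin{proof}
Comparing $\Lambda$ with $\emptyset$ gives $|S(\Lambda)|\le0.4|L|$, so $\Lambda$ is narrow.
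Comparing it with its subsets gives Hall's condition for the assignment.
If $|A|\le w/200$, compare $\Lambda$ with $\Lambda\cup A$.
A larger set $A$ is not narrow, so $|S(A)\cap Z(\Lambda)|\ge|L|/2\ge\tau w$.
\end{proof}

The agents of $\Lambda$ will carry mostly high items. If there are too few of these, we change the equilibrium.

\begin{lemma}\label{lem:short}
If $|H|<10(1+\sigma/k)|\Lambda|$, then there is a good allocation.
\end{lemma}
\begin{proof}
We have $|U|\le|H|/\rho\le|\Lambda|$ and $|H|<\sigma|\Lambda|/10$.
Let $\lambda=(|H(\Lambda)|+2|\Lambda|)/n$, which lies in $[0.3\sigma,2\sigma]$.
Let $V$ maximize $\psi(V)=|H(V)|+\lambda|V|$ subject to $\Lambda\subseteq V\subseteq N$. Then
\[
\psi(V)\ge\psi(\Lambda)=\lambda n+(\lambda-2)|\Lambda|>\lambda n+|H| .
\]
If $|V\cap W|>w/200$, then Lemma~\ref{lem:W}(2) gives $|H(V)|\le|H|+100\tau|W\setminus V|$.
This would imply $\psi(V)\le|H|+\lambda n$.
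Hence $|V\cap W|\le w/200$, and so $|H(V)|\ge\lambda(n-|V|)\ge\lambda n/2\ge n$.
By Lemma~\ref{lem:Lambda}, we also have $|H(V)|\le|H(\Lambda)|-|(V\cap W)\setminus\Lambda|$. Therefore
\[
|H(V)|+|V|\le|H(\Lambda)|+|\Lambda|+|U|\le\lambda n .
\]

We apply Lemma~\ref{lem:even} with $V$ in place of $W$.
In an even split, the average share of a raised agent is at most $(|H(V)|+|V|)/n\le\lambda$.
By the choice of $V$, every $A\subseteq N\setminus V$ satisfies $|S(A)\cap H(V)|\ge\lambda|A|$.
So every raised agent can be assigned this average fractionally, and integrality of flows gives an even split.
Comparing $V$ with its subsets that contain $\Lambda$ shows that $S(V)\setminus S(\Lambda)$ can be assigned to $V$ with at most $\lceil\lambda\rceil$ items each.
Together with Lemma~\ref{lem:Lambda}, this assigns $S(V)$ with $O(\sigma)=O(|H(V)|/n)$ items each.
\end{proof}

From now on $|H|\ge10(1+\sigma/k)|\Lambda|$.
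Next we set aside the agents who would be overloaded in the absence of $\Lambda$.
Let $J\subseteq W\setminus\Lambda$ maximize $\pi(\Lambda\cup J)-3\tau|J|$ subject to $|\Lambda\cup J|\le w/2$.
We call the agents of $\Lambda\cup J$ \emph{outsiders}, and let $B=W\setminus(\Lambda\cup J)$.

\begin{lemma}\label{lem:out}
We have $|J|\le|\Lambda|/2$.
The set $Z(B)$ can be assigned to the outsiders with at most $\tau$ items each, and exactly $\tau$ items for each agent of $J$.
In this assignment, at least $2|J|$ agents of $\Lambda$ receive an item.
For $A\subseteq B$ with $|A|\le w/4$, at most $3\tau|A|$ items of $S(B)$ are hard for all of $B\setminus A$.
\end{lemma}
\begin{proof}
We have $3\tau|J|\le|Z(B)|\le\tau(|\Lambda|+|J|)$, which bounds $|J|$.
By Lemma~\ref{lem:W}(3), $Z(B)$ can be assigned with at most $\tau$ items each.
Comparing $J$ with its subsets shows that each agent of $J$ can be assigned $\tau$ items of $Z(B)$.
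The Mendelsohn--Dulmage theorem achieves both at once.
At least $|Z(B)|/\tau\ge3|J|$ outsiders then receive an item.
The last claim follows by comparing $J$ with $J\cup A$.
\end{proof}

Fix this assignment, and let $z\le|\Lambda|-2|J|$ be the number of outsiders who receive nothing.
Let $L'$ consist of $S(B)$ and the items assigned to $J$. Note that $Z(\Lambda)\subseteq L'$.

\subsection{Assigning the Low Items}

In this subsection, either $G=B$ and $Y=S(B)$, or $G=W\setminus\Lambda$ and $Y\subseteq L'$. In both cases:
\begin{equation}\label{eq:priv}
\text{if $G\setminus A$ is not narrow, at most $\eta|A|/2$ items of $Y$ are hard for all of $G\setminus A$.}
\end{equation}
For $|A|\le w/4$ this follows from Lemma~\ref{lem:out}. For larger $A$ it follows from $\kappa\tau w\le\eta|A|/2$.

Each $i\in G$ has an integer \emph{demand} $t_i\ge0$.
Some agents with $t_i\ge\eta$ are \emph{tight}, and the others are \emph{loose}.
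A tight agent has $t_i+1$ \emph{slots}, and a loose agent has $t_i+1+\eta$. Her first $t_i$ slots are mandatory.
A slot is \emph{general} if it accepts every item of $Y$ that is easy for its owner.
Up to $\eta/2$ mandatory slots of each agent may instead be \emph{restricted} to the easy items in a \emph{pool} $Z(V)$.
All other slots are general.

\begin{lemma}\label{lem:flow}
Suppose that
\begin{enumerate}
\item $0\le|Y|-\sum_i t_i-\eta\cdot\#\{\text{loose agents}\}\le|G|$; and
\item every set $\mathcal S$ of slots in which the owners of general slots form a narrow set accepts at least $|\mathcal S|$ items in total.
\end{enumerate}
Then $Y$ can be matched into the slots so that all mandatory slots are filled.
\end{lemma}
\begin{proof}
By the Mendelsohn--Dulmage theorem, it suffices to check Hall's condition on each side.

Consider a set of mandatory slots, and let $A$ be the set of owners of its general slots.
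If $A$ is narrow, use (2).
Otherwise, by \eqref{eq:priv} and (1), these slots accept at least
\[
|Y|-\tfrac\eta2|G\setminus A|\ \ge\ \sum_{i\in A}t_i+\tfrac\eta2|G\setminus A|
\]
items. The right side is at least the number of slots considered.

Now consider $X\subseteq Y$, and let $A$ be the set of agents of $G$ who find some item of $X$ easy.
If $G\setminus A$ is not narrow, then $|X|\le\eta|A|/2$, and every agent of $A$ has at least $\eta/2$ general slots.
Otherwise (2) applies to the set of slots that accept no item of $X$, so there are at most $|Y|-|X|$ such slots.
By (1) there are at least $|Y|$ slots in total.
\end{proof}

We verify condition (2) with the following observation.

\begin{lemma}\label{lem:exp}
Let $Y=S(B)$ or $Y=L'$, and let $\mathcal S$ be a set of slots.
Suppose that its general slots have at most $w/200$ owners, with at most $3\sigma$ slots each.
Suppose that its restricted slots use at most $701$ pools, with at most two slots per owner and pool, and that every set $A$ of users of a pool $Z$ satisfies $|S(A)\cap Z\cap Y|\ge\tau|A|$.
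Then $\mathcal S$ accepts at least $10|\mathcal S|$ items.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:Lambda}, the general slots accept at least $20$ times their number of items.
So do the restricted slots, by considering the most used pool, since $\tau/1402\ge20$.
One of the two kinds makes up at least half of $\mathcal S$.
\end{proof}

\subsection{Allocations among the Unraised Agents}

We now allocate $L$ and $D$ interchangeable high items to $W$, for an arbitrary integer
\[
D\ge D_0:=\lceil4(1+\sigma/k)|\Lambda|\rceil .
\]
Let $\ell=|S(B)|-\eta|B|$ and $u=(D+\ell/k)/w$.

\begin{definition}[$q$-Allocation]
For an integer $q\ge1$ with $u-\frac15\le q\le u+\frac65$, a \emph{$q$-allocation} is a $W$-feasible and $O(\tau)$-fair allocation of these items among $W$ in which every bundle has at least $q$ items and payment at least $(q-2)k$, and every trimmed cost is at most $qk+O(\tau)$.
\end{definition}

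Let $o=\max\{1,\lfloor u+\frac12\rfloor\}$. Every $q$ allowed by the definition satisfies $o\in\{q-1,q\}$.
We plan to give $o$ high items to each outsider who has a low item, and $o+1$ to each of the other $z$ outsiders.
This uses at most $3(1+\sigma/k)|\Lambda|+2D/\kappa\le D$ items.
Write the number of remaining high items as
\begin{equation}\label{eq:hb}
D-o|\Lambda\cup J|-z=(h+1)|B|-b,\qquad h\ge0,\quad 1\le b\le|B| .
\end{equation}
Since there are at most $2w/\kappa$ outsiders and $|u-o|\le1$, we have
\begin{equation}\label{eq:u}
\Bigl|\,u-\Bigl(h+1-\frac b{|B|}+\frac{\ell}{k|B|}\Bigr)\Bigr|\le\frac1{100}.
\end{equation}
In particular, if $\sigma<k/10$ and $b\le10w/\kappa$, then $|u-(h+1)|<\frac15$.
In that case $o=h+1$, and both $q=h+1$ and $q=h+2$ are allowed.

\begin{lemma}\label{lem:first}
Consider a class sequence of length $700$ and width $s$ in a set $G_0\subseteq B$ with $|G_0|\ge0.9w$. Then one of the following holds.
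\begin{enumerate}
\item There is a $q$-allocation for some $q$.
\item We have $\sigma<k/10$ and $b\le10s$. Moreover, there are a set $E\subseteq B$ with $|E|\le30s$ and $600s$ agents $a\in G_0$, each with an easy item $e_a$ that is hard for all of $B\setminus(E\cup\{a\})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call the situation \emph{critical} if $\sigma<k/10$ and $b\le10s$.
Let $b'=10s+1$ in the critical case, and $b'=b$ otherwise.
We partition $B$ into three sets:
\begin{itemize}
\item a set $P$ of $b'$ \emph{light} agents, with $h$ high items and demand $y$;
\item a set $F$ of $b'-b$ agents, with $h+2$ high items and demand $0$;
\item the remaining \emph{heavy} agents, with $h+1$ high items and demand $\max\{0,y-\lceil k\rceil\}$.
\end{itemize}
This agrees with \eqref{eq:hb}.
The light agents are tight if $\sigma<2k$, and all other agents are loose.
Let $y$ be the largest integer for which the first inequality of Lemma~\ref{lem:flow}(1) holds with $Y=S(B)$.
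The second inequality then holds too.
The value of $y$ depends only on the sizes of the three sets, and
\[
0.9\sigma\le y\le|L|/b',\qquad y-\lceil k\rceil\le2\sigma .
\]

\emph{Choosing the light agents.}
We choose $P$ so that
\begin{equation}\label{eq:P}
|S(A)|\ge2(y+1)|A|\quad\text{for every narrow }A\subseteq P .
\end{equation}
If $\sigma\ge k/10$ or $b\ge w/8$, then $y+1\le13\sigma$, and any $P$ works by Lemma~\ref{lem:Lambda}.

Otherwise $b'<w/8$. Let $G'$ be the remainder of the class sequence.
Let $\Lambda'\subseteq G'$ be inclusion-maximal subject to $|\Lambda'|\le s$ and $|S(\Lambda')|\le2(y+1)|\Lambda'|$, and take any $P\subseteq G'\setminus\Lambda'$.
A set $A$ violating \eqref{eq:P} has at most $s$ agents by (C1).
As $b'>10s$, it would satisfy $|S(A\cup\Lambda')|\le4s(y+1)\le0.8|L|$.
Then $A\cup\Lambda'$ would be narrow and so have at most $s$ agents, contradicting the maximality of $\Lambda'$.

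Choose $F\subseteq B\setminus P$ arbitrarily for now.
Every agent with positive demand gets one slot restricted to $Z(\Lambda)$.
In the critical case, every light agent also gets one slot restricted to $Z(V_c)$ for each class $V_c$.
Condition (2) of Lemma~\ref{lem:flow} holds: use \eqref{eq:P} if at least half of $\mathcal S$ consists of general slots of light agents, and use Lemma~\ref{lem:exp} on the other slots otherwise.
We thus obtain an assignment of $S(B)$.

\emph{Choosing $q$.}
Let $g=\max\{1,\lceil(y-1)/k\rceil\}$ and $q=h+g$.
In the critical case $g\le2$, so $q$ is allowed.
Otherwise let
\[
v=\frac{k(|B|-b)+\sum_i t_i}{k|B|}.
\]
We have $|\sum_i t_i-\ell|\le k|B|/100$, because $\eta\le k/500$ whenever there are tight agents.
So \eqref{eq:u} gives $|h+v-u|\le1/50$.
If $y\ge\lceil k\rceil$, then $y-1\le kv\le y$. If not, then $0<v\le1=g$.
In both cases $v-1/k\le g\le v+1$, so $q$ is allowed.

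\emph{Clearing the agents of $F$.}
This step is needed only in the critical case with $g=1$.
Then every agent of $B\setminus P$ holds at most $\gamma=\eta+2$ low items; let $X$ be the set of these items.
Call a set $I\subseteq\bigcup_c V_c$ \emph{free} if $X$ can be assigned to $B\setminus(P\cup I)$ with at most $4\gamma$ items each.
Grow a free set greedily.
If it reaches size $b'-b$, we use it as $F$ and reassign $X$ accordingly.

Otherwise we reach a maximal free set $I$ with $|I|<10s$, and we derive outcome (2).
For $A\subseteq B\setminus(P\cup I)$, let $\varphi(A)$ count the items of $X$ that are hard for all of $B\setminus(P\cup I\cup A)$.
This function is supermodular. It satisfies $\varphi(A)\le4\gamma|A|$ because $I$ is free, and $\varphi(A)\le\gamma(|A|+|I|)$ by the original assignment.
Let $E_0$ maximize $\varphi(A)-2\gamma|A|$. Then $|E_0|\le|I|$.

Let $a\in\bigcup_cV_c\setminus(I\cup E_0)$, and suppose that $\varphi(E_0+a)=\varphi(E_0)$. For every $A\not\ni a$,
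\[
\varphi(A+a)\le\varphi(A\cap E_0)+\bigl[\varphi((A\cup E_0)+a)-\varphi(E_0)\bigr]\le4\gamma|A| .
\]
Here the bracket is $0$ if $A\subseteq E_0$, and at most $2\gamma(|A\setminus E_0|+1)\le4\gamma|A\setminus E_0|$ otherwise.
By Hall's theorem $I+a$ is free, a contradiction.
So some item is counted by $\varphi(E_0+a)$ but not by $\varphi(E_0)$.
This item serves as $e_a$, with $E=P\cup I\cup E_0$.
We have $|E|\le30s$, and there are at least $680s$ choices of $a$.

\emph{Fairness.}
Suppose that outcome (2) was not reached.
Every agent with exactly $q$ high items waits, with her at most $4(\eta+2)$ low items pending.
The other agents are of three kinds.
\begin{itemize}
\item[(a)] Light agents, and heavy agents if $g\ge2$.
Their payments lie between $hk+y-1\ge(q-1)k$ and $hk+y+\eta+1\le qk+\eta+2$.
They have at least $q$ items, since $y\ge g$, and $y-\lceil k\rceil\ge g-1$ when $g\ge2$.
\item[(b)] Outsiders with $q-1$ high items, which requires $o=q-1$ and $q\ge2$.
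They hold between $1$ and $\tau$ items of $Z(B)$.
So their bundles have at least $q$ items and cost at least $qk$ to every agent of $B$.
\item[(c)] Agents with $q+1$ high items and no low items, which requires $o=q$.
They belong to $\Lambda$, or to $F$ when $g=1$, and have trimmed cost $qk$.
By the restricted slots, every bundle of kind (a) has a low item that is hard for them, and thus costs them at least $qk-1$.
\end{itemize}
Every bundle has payment at least $(q-1)k$, and every bundle not of kind (a) or (b) has at least $q$ high items.
Hence, for $q\ge2$, Lemma~\ref{lem:swap} applies with error $O(\tau)$.

For $q=1$ we have $h=0$ and $y\le k+1$. So $\sigma<2k$, and the light agents are tight.
Lemma~\ref{lem:round} applies with $t=4(\eta+2)$, taking the removable items from general slots.
In both cases we obtain a $q$-allocation.
\end{proof}

We now show that repeated failures of this construction lead to a different one.

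\begin{lemma}\label{lem:second}
For every $D\ge D_0$ there is a $q$-allocation for some $q$.
\end{lemma}
\begin{proof}
Take a class sequence $V^*_1,\dots,V^*_{60}$ in $B$, with width $s^*$ and union $V^*$. Let
\[
\nu=b+|\Lambda|-z+|V^*|\ \ge\ 2|J|+60s^* .
\]

\emph{Collecting markers.}
Apply Lemma~\ref{lem:first} repeatedly. We are done if outcome (1) ever occurs.
In outcome (2), we call the $600s$ agents \emph{marked}, and call their items $e_a$ \emph{markers}.
Each application uses the unmarked agents of $B\setminus V^*$ as $G_0$, so its width satisfies $1\le s\le s^*$.
Stop as soon as the widths sum to at least $\nu/60$.

The first application shows that $\sigma<k/10$ and $b\le10w/\kappa$, so $\nu\le71w/\kappa$.
Fewer than $10\nu$ agents are marked before any application, so $|G_0|\ge0.9w$ throughout.

Let $E$ be the union of $J$ and all the sets $E$ returned. Then
\[
|E|\le|J|+30(\nu/60+s^*)\le\nu .
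\]
At least $10\nu$ agents are marked. We discard those in $E$, leaving at least $9\nu$.
Each remaining marker is easy for exactly one agent of $W\setminus(\Lambda\cup E)$, namely its marked agent.
In particular, the markers are distinct.

We will apply Lemma~\ref{lem:flow} with $G=W\setminus\Lambda$.
Every agent of $G\setminus V^*$ will have two slots restricted to each of the pools $Z(\Lambda),Z(V^*_1),\dots,Z(V^*_{60})$.
These pools meet the requirement of Lemma~\ref{lem:exp} within $L'$.
This follows from Lemma~\ref{lem:Lambda}, from (C2), and from the $\tau$ items of $Z(B)$ assigned to each agent of $J$.

\emph{Protecting the agents of $E$.}
Consider the restricted slots of the agents of $E$, together with $\lfloor3\sigma\rfloor$ general slots for each of them.
By Lemma~\ref{lem:exp} and Hall's theorem, each of these slots can be matched to ten items of $L'$, all distinct.
Split these items into two halves, with five per slot in each.
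One half contains at most half of the markers, and we discard the markers in it.
At least $4\nu$ markers remain.
Even if all of them are deleted from $L'$, any set of these slots accepts at least five times its number of items.

\emph{Choosing the light agents.}
Let $E_2\subseteq E\setminus V^*$ maximize $2|E_2|$ minus the number of remaining markers in $S(E_2)$.
Let $E_1=E\setminus(V^*\cup E_2)$.
At most $2|E_2|$ markers lie in $S(E_2)$.
By Hall's theorem, we can assign two markers outside $S(E_2)$ to each agent of $E_1$.
At least $4\nu-2|E|\ge\nu$ markers outside $S(E_2)$ are left.
Assign $\nu-|E_1|$ of them to their own marked agents, and call these agents $E_3$.

The $\nu$ agents of $E_1\cup E_3$ are light and get $h$ high items.
The agents of $\Lambda\cup V^*$ get $h+2$, and all other agents are heavy and get $h+1$.
The total is $(h+1)w-b+z$, which equals $D$ by \eqref{eq:hb} and $o=h+1$.
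Every light bundle contains, for each heavy agent, a marker that is hard for her.
The same holds for each agent of $E_3$ other than its owner.

\emph{The other low items.}
The agents of $\Lambda$ keep their items from Lemma~\ref{lem:out}.
Let $Y$ be $L'$ without the assigned markers.
The agents of $E_1$ are tight, with demand $t-1$.
All others are loose, with demand $0$ in $V^*$ and demand $t$ elsewhere.
Take the largest $t$ satisfying the first inequality of Lemma~\ref{lem:flow}(1).
Then the second inequality holds, and $\sigma/2\le t\le2\sigma$.

For condition (2), the slots of $\mathcal S$ owned by $E$ accept at least five times their number of items.
The other slots accept at least nine times their number, by Lemma~\ref{lem:exp}, since each of their owners finds at most one deleted marker easy.
So Lemma~\ref{lem:flow} assigns $Y$.

\emph{Fairness.}
Ignore the $h$ high items common to all bundles.
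\begin{itemize}
\item An agent of $\Lambda\cup V^*$ has cost at most $2k+\eta+1$. Every bundle has two items that are hard for her, either high items or items in restricted slots.
\item A heavy agent has cost at most $k+t+\eta+1$. Every bundle costs her at least $k+t$, since $t\le2\sigma<k$.
\item A light agent has cost less than $k$, so she can only envy light bundles. An agent of $E_3$ finds a hard marker in each of the others. An agent of $E_1$ has at most $t+2$ items, and every light bundle has at least $t+1$. Hence light agents are EFX.
\end{itemize}
Every bundle has at least $h+2$ items and payment at least $hk$, so this is an $(h+2)$-allocation.
\end{proof}

\subsection{Adding the Raised Agents}

\begin{lemma}\label{lem:dense}
If $w>n/2$ and $\sigma\ge1000\eta$, then there is a good allocation.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:short}, we may assume $|H|\ge10(1+\sigma/k)|\Lambda|\ge2D_0$.
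For each $D\ge D_0$, fix a $q(D)$-allocation.
Since $w\ge2$, we have $q(D+1)-q(D)\le\frac75+\frac1w<2$.
Also $q(D_0)\le3(1+\sigma/k)\le\rho/2$ and $|H|\ge\rho|U|$, so $D_0+q(D_0)|U|\le|H|$.

Take the largest $D$ with $D+q(D)|U|\le|H|$, and write $q=q(D)$. Then
\[
q|U|\le|H|-D\le(q+1)|U| .
\]
Since $q\ge D/w-1$, the left inequality gives $D/w\le|H|/n+1$.
Hence $q+1\le|H|/n+\sigma/k+4\le\rho$ by \eqref{eq:tau}.
By Lemma~\ref{lem:W}(1), we can assign $|H|-D$ high items to the raised agents, with $q$ or $q+1$ items each.
The other $D$ high items go to $W$ as in the $q$-allocation.

Every bundle has at least $q$ items, so the raised agents are EFX.
The right inequality gives $|H|\le(q+1)n$, and $q\ge u-\frac15$ gives $\sigma/k=O(q)$.
Thus $\tau=O(q)$ by \eqref{eq:tau}.
An agent of $W$ has error $O(q)$, and only towards bundles that cost her at least $\max\{k,(q-2)k\}\ge qk/3$.
\end{proof}

\subsection{Running Time and the Main Theorem}\label{sec:time}

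\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every $\{1,k\}$-instance admits a $(1+C/k)$-EFX and fPO allocation.
For rational $k$, it can be computed in polynomial time.
\end{theorem}
\begin{proof}
For $k<k_0$, we use the polynomial-time algorithm of Lin, Wu and Zhou~\cite[Section~3]{LWZ}.
It returns a $(2-1/k)$-EFX allocation that is a market equilibrium, and hence fPO. This suffices if $C\ge k_0$.
For $k\ge k_0$, existence follows from Lemmas~\ref{lem:fpo}, \ref{lem:small}, \ref{lem:sparse} and~\ref{lem:dense}.

It remains to bound the running time.
Five kinds of choices were defined by optimization problems that we do not solve exactly: $W$, $\Lambda$, $J$, the classes, and $\Lambda'$.
Every other step is a greedy procedure, a flow computation or a minimum cut.
We make the five choices by local search, starting with $W=N$ and with the other sets empty.

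The proofs use the optimality of these choices for two purposes only: to bound numerical quantities of the current sets, and to verify Hall's condition for a matching.
Each use compares a current set with one explicit competitor, formed from the current sets and the set on which Hall's condition is tested.
So we run the construction, test the numerical bounds, and compute each matching by maximum flow.
If a test fails, or the flow returns a set violating Hall's condition, we follow the corresponding proof for that one set.
One of its comparisons must reveal a strictly better competitor.
We adopt it and restart all later choices.

While the earlier choices stay fixed, each choice improves only polynomially often.
Indeed, $\Phi$ is a polynomially bounded integer, the objectives of $\Lambda$ and $J$ take at most $(n+1)(m+1)$ values, and the classes and $\Lambda'$ grow in size.
The choices are nested to constant depth: $W$, $\Lambda$, $J$, then $60$ classes, then $700$ classes, then $\Lambda'$.
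We consider at most $m+2$ values of $D$, and apply Lemma~\ref{lem:first} at most $n$ times for each.
An improvement to the classes or the set $\Lambda'$ of one application does not affect the outputs of earlier applications.
Hence the total time is polynomial.
\end{proof}

\section{A Matching Lower Bound for $\{1,k\}$-Instances}

He and Tao~\cite[Theorem~2]{HT} consider the following instance with four agents and nine items.
Three items are hard for everybody, three are easy exactly for agents $1$ and $2$, and three are easy exactly for agents $3$ and $4$.
They prove that, for $k>3$, no EFX allocation of this instance is PO.
We only quantify the violation.

\begin{theorem}\label{thm:lower}
For $k\ge4$, this instance has no $\beta$-EFX and PO allocation with $\beta<1+1/(2k)$.
\end{theorem}
\begin{proof}
In a PO allocation, some agent $i$ has $\hc_i(X_i)>c_i(X_j)$, where $X_j$ is her cheapest bundle.
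Both sides have the form $ak+a'$ with integers $a\ge0$ and $0\le a'\le3$.
As $k\ge4$, they differ by at least $1$.
Finally, $c_i(X_j)\le c_i(M)/4=(6k+3)/4\le2k$.
\end{proof}

\section{Conclusion and Open Problems}

For $\{1,k\}$-instances of chores, we have shown that the best EFX approximation compatible with PO, or with fPO, is $1+\Theta(1/k)$ as $k\to\infty$.
This rate is attainable in polynomial time.

Our constant is far from the lower bound, and it would be interesting to know whether $1+1/k$ is always achievable.
Our additive error grows with the cost of the bundles, and we do not know whether a constant additive error is compatible with fPO.
Finally, our result does not decide whether exact EFX allocations exist for all bivalued instances when efficiency is not required.

\begin{thebibliography}{99}

\bibitem{EPS} S.~Ebadian, D.~Peters, and N.~Shah. How to fairly allocate easy and difficult chores. In \emph{AAMAS}, 2022.

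\bibitem{GM} J.~Garg and A.~Murhekar. Existence of 2-EFX allocations of chores. arXiv:2507.19461, 2025.

\bibitem{GMQ22} J.~Garg, A.~Murhekar, and J.~Qin. Fair and efficient allocations of chores under bivalued preferences. In \emph{AAAI}, 2022.

\bibitem{GMQ23} J.~Garg, A.~Murhekar, and J.~Qin. New algorithms for the fair and efficient allocation of indivisible chores. In \emph{IJCAI}, 2023.

\bibitem{GMQ25} J.~Garg, A.~Murhekar, and J.~Qin. Constant-factor EFX exists for chores. In \emph{STOC}, 2025. arXiv:2407.03318.

\bibitem{HLLT} N.~Harvey, R.~Ladner, L.~Lov\'asz, and T.~Tamir. Semi-matchings for bipartite graphs and load balancing. \emph{Journal of Algorithms}, 59(1), 2006.

\bibitem{HT} W.~He and B.~Tao. EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence. arXiv:2606.08872, 2026.

\bibitem{KMS} Y.~Kobayashi, R.~Mahara, and S.~Sakamoto. EFX allocations for indivisible chores: Matching-based approach. In \emph{SAGT}, 2023.

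\bibitem{LWZ} Z.~Lin, X.~Wu, and S.~Zhou. Approximately EFX and PO allocations for bivalued chores. arXiv:2501.04550, 2025.

\bibitem{Mahara} R.~Mahara. Existence of fair and efficient allocation of indivisible chores. In \emph{SODA}, 2026.

\bibitem{MD} N.~S. Mendelsohn and A.~L. Dulmage. Some generalizations of the problem of distinct representatives. \emph{Canadian Journal of Mathematics}, 10, 1958.

\bibitem{Qin} G.~Qin, Q.~Fang, M.~Li, W.~Liu, and X.~Chen. Polynomial-time approximate EFX for chores via flow and matching. arXiv:2611.07468, 2026.

\bibitem{TWYZ} B.~Tao, X.~Wu, Z.~Yu, and S.~Zhou. On the existence of EFX (and Pareto-optimal) allocations for binary chores. arXiv:2308.12177, 2023.

\bibitem{WZZ} X.~Wu, C.~Zhang, and S.~Zhou. Weighted EF1 allocations for indivisible chores. In \emph{EC}, 2023.

\bibitem{ZW} S.~Zhou and X.~Wu. Approximately EFX allocations for indivisible chores. \emph{Artificial Intelligence}, 326, 2024.

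\end{thebibliography}
\end{document}
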